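# Uncoupled equilibrium selection in repeated games with any number of players

Claude

*Autonomous unpublished manuscript*

Jindani (2020, 2022) gives a learning rule for two-player repeated games that selects a subgame-perfect equilibrium with approximately the Kalai–Smorodinsky payoffs. That rule must be supplied with each player's ideal payoff, which depends on her opponent's payoff function. I give a rule for any number of players in which each uses only her own payoff function and learns her ideal payoff from experience. The stage game is finite, actions are pure, and monitoring is perfect. I assume that some feasible payoff profile is strictly individually rational and, with three or more players, that utilities are non-equivalent. When players are patient enough and strategies have long enough memory, every stochastically stable state is an exact subgame-perfect equilibrium. Its payoffs in every subgame are close to the lexicographic Kalai–Smorodinsky solution, which is Pareto efficient.

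JEL classification: C72, C73, C78, D83

Keywords: repeated games, uncoupled learning, aspirations, bargaining, equilibrium selection

## 1 Introduction

Patient players in a repeated game have many equilibria to choose from. Kalai and Lehrer (1993) and Foster and Young (2003) give conditions under which learning brings play close to an equilibrium, but they do not say which one. Jindani (2020, published in revised form in 2022) provides an answer for two players. His players hold bounded-memory beliefs, best respond to them, and abandon them when they are contradicted too often. In the long run they play a subgame-perfect equilibrium with payoffs near the bargaining solution of Kalai and Smorodinsky (1975).

That theorem has two limitations. The first concerns information. A player's rate of mistakes depends on the ratio of her continuation payoff to her *ideal payoff*, the most she can get in a feasible profile that is individually rational for both players. She cannot compute this number without her opponent's payoffs. So the specification that yields the Kalai–Smorodinsky solution is not *uncoupled*, in the sense of using only the player's own payoff function. Dropping the ideal payoff makes the rule uncoupled, but it then selects the maxmin solution.

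The second limitation is the number of players. The rule favours equilibria in which the worst-off player does well, and with three players this no longer implies efficiency. Suppose two players divide a unit, while a third can receive anything between zero and one. Then every profile $(1/2,1/2,t)$ with $1/2\le t\le1$ maximises the lowest payoff. The standard remedy in bargaining theory is the lexicographic extension of the Kalai–Smorodinsky solution (Imai 1983).

I remove both limitations. Under the usual conditions for a folk theorem, and for high patience and long memory, an uncoupled rule selects an exact subgame-perfect equilibrium with payoffs near the lexicographic solution (theorem 1). The approximation holds in every subgame, on or off the path of play, and has an explicit rate. No parameter has to be tuned to the payoffs. I also identify exactly which equilibria are selected at any discount factor and memory for which a pure equilibrium of that memory exists (theorem 2). If noise is reduced on a fixed schedule, the fraction of time spent at these equilibria tends to one almost surely (corollary 1).

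The closest subsequent work is by Wang and Wu (2026), who build on Yang and Wu (2025). Their hypothesis-testing players select approximate equilibria that maximise the smallest of the players' transformed payoffs. Kiremitci, Donmez and Sayin (2026) select approximate equilibria that maximise a weighted sum of transformed payoffs, using broadcast one-bit messages. The two 2026 papers allow stochastic games and weaker monitoring, which I do not. In all three papers, however, the transformations are inputs to the rule. Proposition 1 shows that no welfare function built from the separate payoff matrices, without regard to the names of actions, picks out the Kalai–Smorodinsky solution in all games. In the present model the players learn the transformations as they play.[1]

They do so as follows. Each player has an *aspiration*, which is the best payoff she remembers having been assured of. She rarely commits a payoff to memory, so she is likely to record only arrangements that last a long time. Arrangements based on correct beliefs last much longer than others, and they are equilibria, so they are individually rational for everyone. She also occasionally forgets. Forgetting is frequent enough to erase records based on wrong beliefs, and rare enough to preserve the others. Her aspiration therefore settles at the best payoff that an equilibrium can assure her. When choosing a new belief, she is reluctant to accept one that offers a small fraction of this aspiration.

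The two moods and the test of beliefs used below are Jindani's. Payoff-dependent acceptance comes from Pradelski and Young (2012) and Marden, Young and Pao (2014). Evolving aspirations appear, in a different form, in Karandikar et al. (1998). The new element is the use of the lifetime of an arrangement to discover the ideal payoffs.

Section 2 defines the rule, section 3 contains the results and their proofs, and section 4 concludes.

[1] Uncoupled players could also encode their payoff functions in their actions during an agreed opening phase (Hart and Mansour 2010). The rule here has no such phase and works from every initial state. For stage-game learning, Young (1998) obtains the Kalai–Smorodinsky solution in two-population coordination games.

## 2 The learning rule

There are $n\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions and a payoff function $u_i$ on $A:=\prod_iA_i$. The game is repeated forever with perfect monitoring. A stream of payoffs $(v_i^t)$ is worth $(1-\delta)\sum_{t\ge1}\delta^{t-1}v_i^t$, where $\delta\in(0,1)$.

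Normalise each pure minmax payoff $\min_{a_{-i}}\max_{a_i}u_i(a)$ to zero. A player can do this knowing only $u_i$. Let $V$ be the convex hull of $u(A)$, and let $V^+:=\{v\in V:v\ge0\}$.

**Assumption 1.** The set $V$ contains a strictly positive vector. If $n\ge3$, no player's payoff function is a positive affine transformation of another's.

The second part is the non-equivalent utilities condition of Abreu, Dutta and Smith (1994).[2]

Player $i$'s *ideal payoff* is $\bar v_i:=\max_{v\in V^+}v_i$, and her *share* at $v$ is $v_i/\bar v_i$. The *lexicographic Kalai–Smorodinsky profile* $x$ is the point of $V^+$ that maximises the smallest share, then the second smallest, and so on. It is unique by convexity, and it is Pareto efficient. With two players the first step already determines $x$, which is then the profile in Jindani's theorem.

Fix an integer $k\ge1$. An *$\ell$-history* lists the latest $\ell$ action profiles, and a *memory-$k$ strategy* is a map $s_i:A^k\to A_i$. Play starts from an arbitrary fictitious history. Write $U_i(s\mid h)$ for $i$'s continuation payoff under the profile $s$ after the $k$-history $h$.

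**Definition 1.** A *plan* for player $i$ is a profile $s$ of memory-$k$ strategies such that, after every $k$-history, $s_i$ is a best response to $s_{-i}$ among all strategies. Her *guarantee* under the plan is
$$g_i(s):=\min_{h\in A^k}U_i(s\mid h).$$

A plan thus consists of a belief $s_{-i}$ and a best response to it. Every memory-$k$ belief belongs to some plan, because a finite discounted decision problem has a pure stationary solution. Guarantees are non-negative, because a myopic best response earns at least zero in each period. Let $\Pi_i$ be the set of $i$'s plans. Then $E:=\bigcap_i\Pi_i$ is the set of pure memory-$k$ subgame-perfect equilibria.

Fix integers $\tau\ge nk$ and $m>2k+\tau$.

**Definition 2.** Given an $m$-history, a *deviation from $s$* is a pair consisting of a player $j$ and one of the latest $m-k$ periods, such that $j$'s action in that period was not the one prescribed by $s_j$. The history is *inconsistent* with $s$ if it contains more than $\tau$ deviations from $s$.

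At the start of each period, player $i$ is either *certain*, in which case she holds a plan, or *uncertain*. In both moods she has an aspiration $\alpha_i$ in the finite set $\{0\}\cup g_i(\Pi_i)$. Her *satisfaction* with a plan $s$ is
$$\theta_i(s,\alpha_i):=\begin{cases}g_i(s)/\alpha_i&\text{if }g_i(s)<\alpha_i,\\1&\text{otherwise.}\end{cases}$$
Her *reluctance* to adopt it is
$$r_i(s,\alpha_i):=\frac{e^{-\beta\theta_i(s,\alpha_i)}}{5n},\qquad\text{where}\quad\beta:=\frac{\log K}{7},\quad K:=\min\Big\{k,\frac1{1-\delta}\Big\}.$$
For $s\in E$, let $r(s,\alpha):=\sum_ir_i(s,\alpha_i)$. Note that $r(s,\alpha)\le1/5$.

Let $\varepsilon\in(0,1/2]$. Actions are chosen as follows.

> *Certain, with plan $s$:* With probability $\varepsilon$ the player makes a *mistake* and draws an action uniformly. Otherwise she follows $s_i$.
>
> *Uncertain:* She draws an action from a distribution with full support.

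Once the period's actions have been added to the history, she updates as follows.

> *Certain, with plan $s$:* With probability $\varepsilon^{\tau+1}$ she *records* the plan, replacing $\alpha_i$ by $\max\{\alpha_i,g_i(s)\}$. She becomes uncertain if the $m$-history is inconsistent with $s$, and otherwise keeps her plan.
>
> *Uncertain:* With probability $1/2$ she draws a candidate $s$ from a distribution with full support on $\Pi_i$. She adopts it, and becomes certain, with probability $\varepsilon^{r_i(s,\alpha_i)}$. Then, whether or not she has adopted a plan, with probability $\varepsilon^{1/2}$ she *forgets*, setting $\alpha_i$ to zero.

All randomisations are independent. The two distributions used in the uncertain mood do not depend on $\varepsilon$ or on other players' payoffs. They may depend on the $m$-history, so a player can favour candidates that fit recent play.

The rule uses no payoff function other than $u_i$, and satisfaction does not depend on the units in which $u_i$ is measured. When everyone follows the rule, the moods, plans, aspirations and $m$-history form a finite Markov chain $P^\varepsilon$.

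[2] It cannot simply be dropped. Let players 1 and 2 choose $a_1,a_2\in\{0,1\}$, let player 3 choose $j\in\{1,2\}$, and put $u_1=u_2=a_j$ and $u_3=1-a_j$. The profile $x$ is $(1/2,1/2,1/2)$. But in every period one of the first two players can secure 1 for both, so every pure subgame-perfect equilibrium pays $(1,1,0)$.

## 3 The result

The chain $P^\varepsilon$ has a unique stationary distribution $\mu^\varepsilon$, as shown after lemma 1. A state $z$ is *stochastically stable* if $\mu^\varepsilon(z)$ does not tend to zero with $\varepsilon$.

**Theorem 1.** Under assumption 1, there is a constant $\kappa>1$, depending only on the stage game, such that the following holds whenever $K\ge\kappa$. In every stochastically stable state, all players are certain and hold the same plan $s$. Their beliefs are therefore correct, and $s$ is a subgame-perfect equilibrium. Moreover,
$$|U_i(s\mid h)-x_i|\le\frac{\kappa}{\log K}\qquad\text{for every player $i$ and every }h\in A^k.$$

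In particular, for any $\lambda>0$, all continuation payoffs are within $\lambda$ of $x$ once $\delta$ and $k$ are large enough. For $n=2$ this gives the conclusion of Jindani's theorem with an uncoupled rule, and extends it to subgames off the path of play.

Theorem 1 rests on an exact description of what is selected. When $E$ is non-empty, define
$$\alpha_i^*:=\max_{s\in E}g_i(s),\qquad E^*:=\operatorname*{arg\,min}_{s\in E}r(s,\alpha^*).$$

**Theorem 2.** Take any stage game, $\delta$ and $k$ for which $E$ is non-empty. In every stochastically stable state, the aspirations are $\alpha^*$ and all players hold a common plan in $E^*$. Every member of $E^*$ is the common plan in some stochastically stable state.

Lemmas 1 to 4 prove theorem 2. Lemmas 5 and 6 then locate the payoffs of the equilibria in $E^*$.

Suppose that $E$ is non-empty, and partition the states as follows:

- $Y$ contains the states in which someone is uncertain.
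- $D$ contains those in which everyone is certain but the plans are not all equal.
- $C_s$, for $s\in E$, contains those in which everyone holds the plan $s$.

A superscript $\alpha$ restricts a set to states with aspirations $\alpha$. In lemmas 1 to 4, $a\lesssim b$ means that $a$ is at most $b$ times a constant independent of $\varepsilon$.

I begin with some lower bounds on transition probabilities.

**Lemma 1.** There is a number $t_0$, independent of $\varepsilon$, such that each of the following passages occurs within $t_0$ periods with the stated probability.

(a) From any state in $Y^\alpha$ to a state in $Y^\alpha$ in which everyone is uncertain, with probability $\gtrsim1$.

(b) From any state in $Y^\alpha$ to a state in $C_s^\alpha$ with no deviations from $s$, entered directly from $Y$, with probability $\gtrsim\varepsilon^{r(s,\alpha)}$. Here $s\in E$ is arbitrary.

(c) From any state in $C_s$ to $Y$, with probability $\gtrsim\varepsilon^{\tau+1}$.

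(d) From any state in $D$ to $Y$, with probability $\gtrsim\varepsilon^\tau$.

*Proof.* (a) Let $j$ be uncertain. Taking each certain player in turn, let $j$ contradict that player's belief for $\tau+1$ periods. Meanwhile let nobody draw a candidate, record or forget. Everyone is then uncertain after at most $n(\tau+1)$ periods. These events have probability bounded away from zero.

(b) Continue from (a). Let everyone remain uncertain and act as $s$ prescribes for $m$ periods. At the end of the last period, let everyone draw and adopt $s$, with nobody forgetting. Only the adoptions have vanishing probability.

(c) Let one player depart from $s$ by mistake in $\tau+1$ successive periods.

(d) Let $s^j$ be $j$'s plan, and let $\sigma:=(s_1^1,\dots,s_n^n)$ be the profile in use. Since the plans differ, there are $i$ and $h$ with $s^i(h)\ne\sigma(h)$. Consider the following path, stopped if anyone becomes uncertain.

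The players produce $h$ over the next $k$ periods, making mistakes where necessary. They break off as soon as the current $k$-history is one at which $s^i$ and $\sigma$ differ. By then they have made $\ell\le nk\le\tau$ mistakes, each of which is a deviation from $s^i$. In the next period everyone follows $\sigma$, which gives a further deviation from $s^i$ without a mistake. Then $i$ departs from her own strategy in $\tau-\ell$ successive periods.

This path uses $\tau$ mistakes. It produces more than $\tau$ deviations from $s^i$ within $k+1+\tau\le m-k$ periods, so $i$ becomes uncertain. □

Fix a state $z_0$ in which everyone is uncertain, all aspirations are zero, and the history is constant. By lemma 1, the process can go from any state to one in which everyone is uncertain. Everyone can then forget and produce the history of $z_0$. The process stays at $z_0$ with probability bounded away from zero. Hence, for some $t_1$ independent of $\varepsilon$,
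$$(P^\varepsilon)^{t_1}(z,z_0)\gtrsim\varepsilon^{\tau+1+n/2}\quad\text{for all }z.\tag{1}$$
The stationary distribution is therefore unique. I write it as $\mu$.

For a set of states $X$, let $\phi(X):=\sum_{z\in X,\,z'\notin X}\mu(z)P^\varepsilon(z,z')$ be the flow out of $X$. By stationarity it equals the flow into $X$. A union bound over dates in the stationary process gives two inequalities. If $X'$ is reached within $t_0$ periods with probability at least $p$ from every state of $X$, then
$$p\,\mu(X)\le(t_0+1)\,\mu(X').\tag{2}$$
If $X$ is left within $t_0$ periods with probability at least $p$ from every state of a subset $X_0\subseteq X$, then
$$p\,\mu(X_0)\le t_0\,\phi(X).\tag{3}$$

The next lemma shows that much more time is spent in equilibrium than out of it.

**Lemma 2.** We have $\mu(D\cup Y)\lesssim\varepsilon^{-\tau}\mu(Y)$. For every $s\in E$ and every $\alpha$,
$$\mu(C_s^\alpha)\gtrsim\varepsilon^{r(s,\alpha)-\tau-1}\mu(Y^\alpha).$$

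*Proof.* The first claim follows from lemma 1(d) and (2).

For the second, consider the stationary process. Call a date an *arrival* if the previous state is in $Y$ and the current state is in $C_s^\alpha$ with no deviations from $s$. By lemma 1(b) and stationarity, a given date is an arrival with probability $\gtrsim\varepsilon^{r(s,\alpha)}\mu(Y^\alpha)$.

After an arrival, the process stays in $C_s^\alpha$ at least until someone records or more than $\tau$ mistakes fall within $m$ consecutive periods. The probability that either happens within $L$ periods is at most $bL\varepsilon^{\tau+1}$, where $b:=n+\binom{nm}{\tau+1}$. Take $L:=\lfloor\varepsilon^{-\tau-1}/(2b)\rfloor$, so that this probability is at most $1/2$.

For $t=0,\dots,L$, consider the event that date $-t$ is an arrival and the process remains in $C_s^\alpha$ through date 0. These events are disjoint, and there are $L+1\gtrsim\varepsilon^{-\tau-1}$ of them. Summing their probabilities proves the claim. □

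I now show that aspirations are almost always correct at the times when plans are being chosen.

**Lemma 3.** We have $\mu(Y\setminus Y^{\alpha^*})\lesssim\varepsilon^{3/10}\mu(Y)$.

*Proof.* Fix $i$, and first let $X$ be the set of states with $\alpha_i>\alpha_i^*$. To enter $X$, player $i$ must record a plan outside $E$. She can hold such a plan only in $D\cup Y$. By lemma 2,
$$\phi(X)\le\varepsilon^{\tau+1}\mu(D\cup Y)\lesssim\varepsilon\,\mu(Y).$$
The process leaves $X$ whenever $i$ forgets. By lemma 1(a) and (2), the states of $X$ in which $i$ is uncertain have mass $\gtrsim\mu(X\cap Y)$. So $\phi(X)\gtrsim\varepsilon^{1/2}\mu(X\cap Y)$, and therefore $\mu(X\cap Y)\lesssim\varepsilon^{1/2}\mu(Y)$.

Next let $X'$ be the set of states with $\alpha_i<\alpha_i^*$. It can be entered only when $i$ forgets, so $\phi(X')\le\varepsilon^{1/2}\mu(Y)$. Choose $s\in E$ with $g_i(s)=\alpha_i^*$. The process leaves $X'$ whenever $i$ records $s$. By lemma 2 and the bound $r\le1/5$,
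$$\phi(X')\ge\varepsilon^{\tau+1}\mu(C_s\cap X')\gtrsim\varepsilon^{1/5}\mu(X'\cap Y).$$
Thus $\mu(X'\cap Y)\lesssim\varepsilon^{3/10}\mu(Y)$. Summing both bounds over $i$ completes the proof. □

Players may adopt an equilibrium at different times. The next lemma shows that this does not make it easier to reach.

**Lemma 4.** For every $s\in E$,
$$\mu(C_s)\lesssim\varepsilon^{r(s,\alpha^*)-\tau-1}\mu(Y)\qquad\text{and}\qquad\mu(C_s\setminus C_s^{\alpha^*})\lesssim\varepsilon^{3/10-\tau-1}\mu(Y).$$

*Proof.* For a set of players $J$, let $X_J$ be the set of states in which every member of $J$ holds $s$. Let $r_J:=\sum_{i\in J}r_i(s,\alpha_i^*)$. I show by induction on $|J|$ that $\phi(X_J)$ and $\mu(X_J\cap Y)$ are both $\lesssim\varepsilon^{r_J}\mu(Y)$. This is trivial for empty $J$.

Suppose $J$ is non-empty and the process enters $X_J$. In the preceding state, the members of some proper subset $J'\subset J$ hold $s$. The other members of $J$ are uncertain, and all of them adopt $s$. If the aspirations are $\alpha^*$, these adoptions have probability at most $\varepsilon^{r_J-r_{J'}}$. Hence
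$$\phi(X_J)\le\mu(Y\setminus Y^{\alpha^*})+\sum_{J'\subsetneq J}\varepsilon^{r_J-r_{J'}}\mu(X_{J'}\cap Y)\lesssim\varepsilon^{r_J}\mu(Y),$$
by lemma 3, the induction hypothesis, and $r_J\le1/5$. Lemma 1(a) and (3) give $\mu(X_J\cap Y)\lesssim\phi(X_J)$, which completes the induction.

When $J$ contains everyone, $X_J=C_s$. The first claim then follows from lemma 1(c) and (3).

Recording $s$ does not change the aspirations $\alpha^*$. So $C_s\setminus C_s^{\alpha^*}$ can be entered only from $Y$, and from $Y^{\alpha^*}$ only if someone forgets. By lemma 3 its inflow is $\lesssim\varepsilon^{3/10}\mu(Y)$. Lemma 1(c) and (3) give the second claim. □

*Proof of theorem 2.* Let $r^*:=\min_{s\in E}r(s,\alpha^*)\le1/5$. By lemmas 2 and 4, for each $s\in E^*$ the mass of $C_s^{\alpha^*}$ is of exact order $\varepsilon^{r^*-\tau-1}\mu(Y)$. By the same lemmas, the mass of all remaining states is of strictly smaller order. □

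To pass to theorem 1, I need equilibria whose guarantees approach any given point of $V^+$. Barlo, Carmona and Sabourian (2016) prove a folk theorem for pure bounded-memory strategies. I need control of every subgame, together with a rate, so I give a separate construction. It combines the punishments of Fudenberg and Maskin (1986) and Abreu, Dutta and Smith (1994) with the idea of writing the state of play into recent actions. That idea is used by Barlo, Carmona and Sabourian and by Hörner and Olszewski (2009). The construction serves only to prove existence, and the learners need not know it.

From here to the end of the proof of theorem 1, constants in $O(\cdot)$ depend only on the stage game.

**Lemma 5.** Suppose assumption 1 holds and $K$ is large enough. For every $v\in V^+$ there is an $s\in E$ with $g_i(s)\ge v_i-O(K^{-1/6})$ for all $i$.

*Proof.* Let $N:=\lfloor K^{1/3}\rfloor$ and $\eta:=N^{-1/2}$. Then $k\ge N^3$, $1-\delta\le N^{-3}$, and $\eta=O(K^{-1/6})$.

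Call a sequence of $N$ action profiles a *word*. Every point of $V$ is within $O(1/N)$ of the average payoff of a word. If a path enters a cycle of length $O(N^2)$ within $O(N^2)$ periods, its discounted value is within $O(1/N)$ of the average over the cycle. To verify subgame perfection, it suffices to consider one-shot deviations.

**Two players.** Let $p$ be the profile in which each player minmaxes the other. A player earns at most zero when her opponent follows $p$.

Fix a strictly positive $v^0\in V$, and write $(1-\eta)v+\eta v^0$ as a mixture of action profiles. Deleting $p$ from the mixture and renormalising gives a payoff $y\ge(1-\eta)v+\eta v^0$. Choose a word $w=w_1\cdots w_N$ that avoids $p$ and has average payoff $y+O(1/N)$. By changing one entry, arrange that $w_1$ differs from $p$ in both coordinates. Define $s$ as follows:

- If the history ends with $p\,w_1\cdots w_j$, where $1\le j<N$, play $w_{j+1}$.
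- If it ends with $p\,w\,p$, or with $N^2$ copies of $p$, play $w_1$.
- Otherwise play $p$.

This profile has memory $N^2$. From any history it enters the cycle $w\,p$ within $O(N^2)$ periods, so all continuation payoffs are $y+O(1/N)$. For large $N$ they are at least $\gamma\eta$, for some constant $\gamma>0$.

Fix a player. Let $B_\ell$ be her value of $\ell$ periods of $p$ followed by the cycle $w\,p$. For $0\le\ell\le N^2$, this is positive and decreasing in $\ell$.

Suppose $p$ is prescribed. Conforming gives at least $B_{N^2}$. A unilateral deviation produces neither $p$ nor $w_1$. It also cannot make the history end with $p\,w_1\cdots w_j$ for any $j\ge2$, since in that case $w_j$ would have been prescribed. It is therefore followed by $N^2$ periods of $p$, and gives at most $\delta B_{N^2}$.

Suppose $w_j$ is prescribed. Conforming gives at least $B_0-O((1-\delta)N)$. A deviation to a profile other than $p$ is followed by $N^2$ periods of $p$. A deviation to $p$ is possible only if $j\ge2$, and is followed by $N^2-1$ further periods of $p$. Either gives at most $O(1-\delta)+\delta^{N^2}B_0$. Since
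$$(1-\delta^{N^2})B_0\ge\tfrac12(1-\delta)\gamma N^{3/2},$$
the deviation is unprofitable for large $N$.

**Three or more players.** Take a closed ball in the affine hull of $V$ that consists of strictly positive points of $V$. No $u_i$ is constant, so the $i$th coordinate has a unique minimiser $\xi^i$ on this ball. Non-equivalence of utilities makes these minimisers distinct. Hence the points $y^i:=(1-\eta)v+\eta\xi^i$ satisfy
$$y_i^i\ge\gamma\eta\qquad\text{and}\qquad y_j^i-y_j^j\ge\gamma\eta\quad(j\ne i)\tag{4}$$
for some constant $\gamma>0$. Choose words $w^i$ with average payoffs $y^i+O(1/N)$. Let $p^i$ be a profile in which $i$ is minmaxed and best responds, so that $u_i(p^i)=0$.

Label two actions of each player 0 and 1. The *bit* of a period is 1 if at least two of players 1, 2 and 3 play 1, and is 0 otherwise. To *send* a bit $b$ is to prescribe $b$ to everyone. No single player can alter a bit that is being sent. I define the strategies on histories with an infinite past, and then check that they have bounded memory.

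*The clock.* A *round* consists of $2N$ periods followed by one *check* period. A *block* consists of $5N+1$ rounds. A block begins immediately after each *signal*, which is a run of $2N+1$ one-bits followed by a zero-bit. It runs to its end, except that it stops after any check whose bit is 1. Periods outside blocks are *waiting* periods.

Every round is immediately preceded by a zero-bit. So a signal cannot be completed inside a block, and blocks do not overlap.

In a check the players send 0. In a waiting period they send 0 if the last $2N+1$ bits are ones, and 1 otherwise. A *fault* is a check or waiting period whose bit is not the prescribed one. In the absence of further faults, any wait ends within $2N+2$ periods. A fault-free wait after a fault-free block takes exactly that long. Let
$$T:=(5N+1)(2N+1)+2N+2.$$
The last $T$ bits determine whether a block is in progress and, if so, the position within it.

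The first $2N$ periods of a block are *message* periods. Its other $10N^2$ non-check periods are *play* periods.

*The account.* An account is a pair $(i,c)$, where $i$ is a player and $c\ge0$ is an integer. Suppose the account is $(i,c)$ in the $\ell$th play period of a block. If $c>0$, the prescribed profile is $p^i$. If $c=0$, it is $w^i_\ell$, with the index read modulo $N$.

Let $\bar c:=N(2N+4)$. Give the accounts with $c\le\bar c$ distinct codes of $2N$ bits, all of which are zero after the first $O(\log N)$ places. Decode any other string as $(1,0)$. In the message periods, the players send the code of $(i,\min\{c,\bar c\})$, where $(i,c)$ is the account at the start of the block.

In a play period, a player is the *offender* if she alone departs from the prescribed profile. The exception is that $i$ is not an offender there when the account is $(i,c)$ with $c>0$. In any other period, with realised bit $b$, a player is the offender if she alone does not play $b$. The *ordinary update* of $(i,c)$ is as follows:

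- If the offender is $j\ne i$, the account becomes $(j,0)$.
- If the offender is $i$, it becomes $(i,c+N)$.
- If there is no offender, $c$ falls by one in a play period with $c>0$, and otherwise nothing changes.

The ordinary update applies except in two cases. After a fault, the account becomes $(1,0)$. After each message period, it is recomputed. To recompute it, take the message bits realised so far, followed by those still to be sent. Decode this string, and apply the ordinary updates for the periods of the block so far.

*Memory.* After a fault, or after the last period of a message, the account is determined by the latest $2N$ profiles. One of these two events occurs in any $T$ consecutive periods. Any unfinished message began after the latest such event. Working forward from that event therefore determines the current account and prescription. Locating the clock requires at most $T$ earlier periods. The strategies thus have memory $2T$, which is at most $k$ for large $N$.

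*The size of the account.* I claim that $c\le\bar c$ at the start of every block. If there was a fault in the preceding wait, or in the check just before it, then $c\le N(2N+2)$.

Otherwise the wait followed a fault-free block. After that block's first round,
$$c\le\bar c+N(2N+1)=N(4N+5).$$
A play period takes $c$ to at most $\max\{c-1,N\}$, and a check adds at most $N$. So each later round takes $c$ to at most $\max\{c-N,2N\}$. After $5N$ such rounds $c\le2N$, and the wait adds at most $N(2N+2)$. This proves the claim.

The prescribed message therefore encodes the true account. It follows that recomputation agrees with the ordinary update whenever the current message bit is the prescribed one. Hence, after any history, a unilateral deviation causes no fault, leaves the future clock unchanged, and affects the account only through the ordinary update.

*Payoffs.* Suppose the account is $(i,c)$ and everyone conforms from now on. A new block begins within $T$ periods. Since $\bar c\le10N^2$, the account is $(i,0)$ by the end of that block. Play then follows a cycle of length $T$, in which all but $O(N)$ periods are spent repeating $w^i$. The continuation payoff is therefore $y^i+O(1/N)$. This gives the required guarantees.

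*Incentives.* Let the account be $(i,c)$. A deviation by $j\ne i$ changes her payoff from $y_j^i+O(1/N)$ to $y_j^j+O(1/N)$, which is a loss by (4). In a play period with $c>0$, player $i$ is already best responding, and her action has no effect on future play.

Any other deviation by $i$ leaves the counter $c$ higher by $N$ than conforming would. On both paths the counter reaches zero by the end of the next block to begin, hence within $2T$ periods. The two paths can differ only in:

- the current period;
- $O(\log N)$ periods of that block's message;
- $N$ successive play periods, in which $p^i$ replaces each entry of $w^i$ once.

The discount weights of these last $N$ periods are $1-O(1/N)$. So $i$'s gain, divided by $1-\delta$, is at most
$$O(\log N)-Ny_i^i\le O(\log N)-\gamma\sqrt N.$$
This is negative for large $N$. □

It remains to connect low reluctance with the lexicographic solution. Let $Q\subseteq[0,1]^n$ be the polytope of share vectors of points in $V^+$, and let $\chi$ be the share vector of $x$. Define
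$$F(q):=\sum_ie^{-\beta q_i}.$$
Abernethy, Schapire and Syed (2024) prove, under a stability condition, that near-minimisers of this function converge to the lexicographic maximum. I give a direct proof of the estimate needed here, using the following theorem.

**Theorem A (Hoffman 1952).** For every matrix $M$ there is a constant $H$ with the following property. For every $b$ such that $\{q':Mq'\le b\}$ is non-empty, the distance from any point $q$ to this set is at most $H\,\|(Mq-b)_+\|$.

**Lemma 6.** If $\beta>0$, $q\in Q$ and $F(q)\le\min_QF+e^{-\beta}$, then $\|q-\chi\|=O(1/\beta)$.

*Proof.* Number the players so that $\chi_1\le\dots\le\chi_n$. Suppose inductively that $q_i-\chi_i=O(1/\beta)$ for all $i<j$.

The set $\{q'\in Q:q_i'=q_i\text{ for }i<j\}$ contains $q$, and $\chi$ violates its constraints by $O(1/\beta)$. By theorem A it contains a point $q'$ within $O(1/\beta)$ of $\chi$. Cancel the first $j-1$ terms in the inequality $F(q)\le F(q')+e^{-\beta}$. Since $\chi_j\le1$, this gives
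$$\sum_{i\ge j}e^{-\beta q_i}=O(e^{-\beta\chi_j}).$$
So $q_i\ge\chi_j-O(1/\beta)$ for all $i\ge j$. By theorem A again, $q$ is within $O(1/\beta)$ of the set
$$Q_j:=\{q'\in Q:\ q_i'=\chi_i\text{ for }i<j,\quad q_i'\ge\chi_j\text{ for }i\ge j\},$$
which contains $\chi$.

Every point of $Q_j$ has $j$th coordinate $\chi_j$. Otherwise its midpoint with $\chi$ would have the same coordinates below $\chi_j$ as $\chi$ has, and fewer coordinates equal to $\chi_j$. That would contradict the definition of $x$. Hence $q_j-\chi_j=O(1/\beta)$. □

*Proof of theorem 1.* For large $K$, lemma 5 shows that $E$ is non-empty, so theorem 2 applies. All continuation payoffs of members of $E$ lie in $V^+$. Together with lemma 5, this gives
$$\bar v_i-O(K^{-1/6})\le\alpha_i^*\le\bar v_i.$$
For $s\in E$, write $\theta(s)$ for the vector of satisfactions at $\alpha^*$. Then $\theta_i(s)=g_i(s)/\bar v_i+O(K^{-1/6})$, and the members of $E^*$ minimise $F(\theta(s))$ over $E$.

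Take $s\in E^*$ and $h\in A^k$, and let $q\in Q$ be the share vector of $U(s\mid h)$. Then $q_i\ge\theta_i(s)-O(K^{-1/6})$ for all $i$. Let $s'$ be the equilibrium that lemma 5 provides for a point whose shares minimise $F$ on $Q$. On the non-negative orthant, $F$ is decreasing and $\beta$-Lipschitz in each coordinate. Therefore
$$F(q)\le F(\theta(s))+O(\beta K^{-1/6})\le F(\theta(s'))+O(\beta K^{-1/6})\le\min_QF+O(\beta K^{-1/6}).$$
For large $K$, the last error term is less than $K^{-1/7}=e^{-\beta}$. Lemma 6 then gives $\|q-\chi\|=O(1/\log K)$. □

Stochastic stability compares processes with different noise levels. A standard slow-cooling argument turns it into a statement about a single path of play, with a schedule that does not depend on the game.

**Corollary 1.** Suppose $E$ is non-empty. For $j=2,3,\dots$ in turn, let the players use $\varepsilon=1/j$ for $\lceil2^{\sqrt j}\rceil$ periods. Then from any initial state, almost surely, the fraction of periods in which they hold a common plan in $E^*$ tends to one. Under the hypotheses of theorem 1, these plans satisfy its payoff bound.

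*Proof.* Let $X$ be the set of states with a common plan in $E^*$, and let $f_j$ be the fraction of epoch $j$ spent in $X$. Put $a:=\tau+1+n/2$. By (1) there is a $b>0$ such that, within epoch $j$, the distribution $t$ periods after any state is within $(1-bj^{-a})^{\lfloor t/t_1\rfloor}$ of $\mu^{1/j}$ in total variation.

Expanding the square shows that the expectation of $(f_j-\mu^{1/j}(X))^2$ is at most a constant times $j^a2^{-\sqrt j}$. This is summable in $j$, so $f_j-\mu^{1/j}(X)\to0$ almost surely. Theorem 2 gives $\mu^{1/j}(X)\to1$. Finally, the length of an epoch is a vanishing fraction of the time that precedes it. □

One might hope to avoid learning the ideal payoffs by rescaling each player's payoff by some statistic of her own matrix, such as its range. The last result rules this out, however the rescaled payoffs are then combined.

**Proposition 1.** Suppose every two-player game is assigned a function $W:\mathbb R^2\to\mathbb R$. Suppose $W$ is unchanged when the rows and columns of one player's payoff matrix are permuted. Then there is a game satisfying assumption 1 in which $W$ either has no maximiser on $V^+$, or has a maximiser that differs from $x$ by more than $1/4$ in some coordinate.

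*Proof.* Give each player six actions, and let all payoffs off the diagonal be zero. On the diagonal, let
$$u_1=(0,6,4,2,0,-2),\qquad u_2=(0,0,2,4,-2,6),\qquad u_2'=(0,-2,2,4,6,0).$$
The games $(u_1,u_2)$ and $(u_1,u_2')$ are assigned the same $W$, and both have minmax payoffs of zero. Both feasible sets satisfy $v_1+v_2\le6$ and contain the triangle with vertices $(0,0)$, $(4,2)$ and $(2,4)$.

The ideal payoffs are $(6,5)$ in the first game and $(5,6)$ in the second. The Kalai–Smorodinsky profiles are therefore $x=(36/11,30/11)$ and $x'=(30/11,36/11)$.

Suppose the conclusion fails in both games, and take maximisers $v$ and $v'$ in the first and second game respectively. They are within $1/4$ of $x$ and $x'$, so both lie in the triangle. Hence $W(v)=W(v')$, and $v'$ is also a maximiser in the first game. But $|v_1'-x_1|\ge6/11-1/4>1/4$, a contradiction. □

Player 1 has the same payoff function in these two games, and so follows the same learning rule. Yet for large $K$ her aspiration settles near 6 in one game and near 5 in the other.

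## 4 Conclusion

Players do not need to know one another's payoffs in order to arrive near the Kalai–Smorodinsky solution of a repeated game. Equilibria outlast other arrangements, and a player with a slow and fallible memory can use this fact to find her ideal payoff. Under assumption 1, with enough patience and memory, the resulting rule selects subgame-perfect equilibria that are nearly efficient in every subgame, for any number of players.

The analysis keeps Jindani's restrictions to pure strategies and perfect monitoring. It also concerns the very long run. Players search a large set of plans, and I have not shown that selection is fast. The payoff bound, too, improves only logarithmically in patience and memory. Whether a rule of this kind can do better on either count is left open.
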